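# The Packing Radius of a Code and Its Minimum Distance: Computational Limits for Poset Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Oliveira and Firer reduced the packing radius of a vector in a poset metric to a partitioning problem, and gave rules that shorten the search for the code-word of least packing radius. We ask how short this search can be made for linear codes over a fixed finite field. The answer has two parts.

The first part concerns posets of size $n$ and fixed width $w\ge5$. We compute the packing radius in time $O(n^{w-2}\log^2 n)$ and the minimum distance in time $O(n^{w-1}\log^2 n)$. Lowering either exponent, even for $w$ disjoint chains of equal size, would beat exhaustive search for the satisfiability of branching programs by an exponential factor.

The second part concerns arbitrary posets. Assume that the minimum distance in the Hamming metric requires circuits of size exponential in the length. We show that then, for every poset, the circuit complexity of the minimum distance is polynomially related to the number of ideals. Under this assumption the packing radius is therefore never more than polynomially harder than the minimum distance. Finally, with no assumption, we give posets on which the packing radius takes polynomial time while the minimum distance is NP-hard.

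**Index Terms.** Poset codes, packing radius, minimum distance, computational complexity.

## I. Introduction

The packing radius of a code measures the errors it can correct. In the Hamming metric it equals $\lfloor (d-1)/2\rfloor$, where $d$ is the minimum distance, so it raises no computational question of its own. In the poset metrics of Brualdi, Graves and Lawrence [1] one only has
$$\left\lfloor \frac{d_P(C)-1}{2}\right\rfloor\le R_P(C)\le d_P(C)-1,$$
and the distance determines the radius of all codes only for hierarchical posets [2].

D'Oliveira and Firer [3] treated general posets. They showed that the packing radius of a vector is found by partitioning the maximal elements of its support. It then remains to find the *packing vector*, a code-word of least packing radius, and for this they gave comparison rules that discard some candidates. Pinheiro and Firer [4] later bounded the radius using neighbouring hierarchical posets.

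The lower bounds known to us for this search come from the Hamming metric. There the minimum distance is NP-hard [5]–[7], and finer reductions are given in [8]–[10]. These results say nothing about a poset of bounded width. For disjoint chains, the minimum distance gives the quality parameter of a digital net [11]. The algorithms for that parameter either perform matrix operations for each ideal [12] or go through all points of the net [13].

In the first part (Sections III and IV) we fix the width $w$. The radius of a single vector is then easy to find, and all the difficulty lies in the packing vector. We obtain the exponent $w-2$ for the packing radius and $w-1$ for the minimum distance, with matching conditional lower bounds. Thus the radius, despite its more involved definition, is the cheaper of the two.

In the second part (Sections V and VI) the poset is arbitrary. We prove an unconditional inequality that transfers circuit lower bounds from the Hamming metric to every poset metric. It shows that listing the ideals is optimal for the minimum distance on all posets, up to a fixed power, if and only if it is so on anti-chains. We end with posets on which the packing radius is easy and the minimum distance is not.

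Neither part assumes the Exponential Time Hypothesis or its strong form for bounded clause width, for which refutations were announced in 2026 (see [14]).

## II. Preliminaries

### A. The Poset Metric

The field $\mathbb F_q$ is fixed and $\log$ means $\log_2$. Constants may depend on $q$, and in Sections III and IV also on the width.

Let $P$ be a poset on $[n]=\{1,\dots,n\}$. An *ideal* is a subset closed downwards, and $\langle X\rangle$ is the least ideal containing $X$. The weight of $v\in\mathbb F_q^n$ is $\omega_P(v)=|\langle \operatorname{supp} v\rangle|$, and the distance between two vectors is the weight of their difference. The anti-chain $H_n$ gives the Hamming metric.

For $v\ne0$, the packing radius $R_P(v)$ is the largest integer $r$ for which the balls of radius $r$ about $0$ and $v$ are disjoint. For a linear code $C$, the numbers $d_P(C)$ and $R_P(C)$ are the minima of $\omega_P$ and $R_P$ over the nonzero code-words. Both are $\infty$ if $C=0$.

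We use the following form of [3, Theorem 1 and Lemma 3].

**Lemma 1.** *We have $R_P(v)<r$ if and only if $\operatorname{supp}v$ lies in the union of two ideals of size at most $r$.*

*Proof.* The balls of radius $r$ meet exactly when $v$ is a sum of two vectors of weight at most $r$. Such a sum gives the two ideals. Conversely, two such ideals give a sum, by restricting $v$ to the first ideal and to its complement. ∎

### B. Chains and Parity Checks

All codes are linear and are given by an $n\times n$ parity-check matrix, whose rows need not be independent. A set $X\subseteq P$ is *dependent* if the corresponding columns are, that is, if $X$ supports a nonzero code-word.

The *width* $w$ of $P$ is the size of a largest anti-chain. By Dilworth's theorem, $P$ can be partitioned into chains $K_1,\dots,K_w$, and bipartite matching finds them in time $O(n^3)$. Positions in a chain are counted from the bottom. For $a\in\mathbb Z_{\ge0}^w$, let $X(a)$ be the union over $i$ of the lowest $\min(a_i,|K_i|)$ elements of $K_i$.

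## III. The Search for the Packing Vector

We first describe the search space by means of the chains.

**Definition 1.** For $S\subseteq[w]$, let $\omega_S(a)$ be the size of the ideal generated by $X(a)\cap\bigcup_{i\in S}K_i$. We put $\omega_S(a)=\infty$ instead if $a_i>|K_i|$ for some $i\in S$. Given $r\ge0$ and a partition $\Pi$ of $[w]$ into nonempty parts, the point $a$ is **feasible** if $\omega_S(a)\le r$ for all $S\in\Pi$.

The function $\omega_S$ is nondecreasing and depends only on the coordinates in $S$.

**Lemma 2.** *Let $w\ge2$. Then $d_P(C)\le r$ if and only if $X(a)$ is dependent for some $a$ that is feasible for the partition with one part. Also, $R_P(C)<r$ if and only if the same holds for some partition with two parts.*

*Proof.* Both "if" statements follow from the definitions and Lemma 1.

For the converses, let $v$ be a nonzero code-word, and let $a_i$ be the position of its highest nonzero coordinate on $K_i$, or $0$ if there is none. Then $X(a)$ is dependent and $\langle X(a)\rangle=\langle\operatorname{supp}v\rangle$. This proves the first statement.

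Now suppose that $\operatorname{supp}v\subseteq I\cup J$ for ideals of size at most $r$. Let $S$ index the chains whose highest nonzero coordinate lies in $I$. Then $\omega_S(a)\le r$ and $\omega_{[w]\setminus S}(a)\le r$. If one of these index sets is empty, then $\omega_P(v)\le r$ and any partition into two parts will do. ∎

It is enough to test the maximal feasible points, and each part of $\Pi$ takes one degree of freedom away from them.

**Example 1.** Take three long disjoint chains. With one part, the maximal feasible points are the $\binom{r+2}{2}$ solutions of $a_1+a_2+a_3=r$. With parts $\{1,2\}$ and $\{3\}$, they are the $r+1$ points $(j,r-j,r)$.

To avoid a separate Gaussian elimination for each point, we group nearby points. A similar sharing of eliminations is used in [15] to compute all principal minors of a matrix.

**Definition 2.** Let $m$ be a power of $2$ and $b\in(m\mathbb Z_{\ge0})^w$. The **box** with corner $b$ and side $m$ is $b+\{0,\dots,m-1\}^w$. It is **active** if
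$$\omega_S(b)\le r<\omega_S(b+m\mathbf 1)\quad\text{for all }S\in\Pi,$$
where $\mathbf 1=(1,\dots,1)$.

**Lemma 3.** *Suppose that $\Pi$ has $p$ parts.*

1. *Every maximal feasible point is an active box of side $1$.*
2. *A box containing an active box is active.*
3. *There are $O((n/m+1)^{w-p})$ active boxes of side $m$.*

*Proof.* Adding $1$ to the coordinates in $S$ of a maximal feasible point makes it infeasible, and changes only $\omega_S$. This gives 1. Statement 2 follows from monotonicity.

For 3, fix $S\in\Pi$ and divide $(m\mathbb Z_{\ge0})^S$ into rays of direction $\mathbf 1$. By monotonicity, each ray has at most one point satisfying the condition for $S$. A ray with such a point starts at a point with one coordinate zero and the others at most $n$. There are at most $|S|(n/m+1)^{|S|-1}$ such rays. Now multiply over the parts. ∎

**Theorem 1.** *On posets of fixed width $w\ge5$, the packing radius and a packing vector of a code can be found in time $O(n^{w-2}\log^2n)$. For fixed $w\ge4$, the minimum distance can be found in time $O(n^{w-1}\log^2n)$.*

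*Proof.* We tabulate $|\langle x\rangle\cap K_j|$ for all $x$ and $j$. Each $\omega_S(a)$ is then a sum of $w$ maxima of at most $w$ entries, and costs constant time.

Fix $r$ and a partition with $p\in\{1,2\}$ parts. The box with corner $0$ whose side is the least power of $2$ above $n$ is active. Starting from it, we split each box into $2^w$ children and visit the active ones.

If $X(b)$ is dependent for a visited corner $b$, we stop, since $b$ is feasible. Otherwise, at the box of corner $b$ and side $m$, we keep the columns indexed by $X(b+m\mathbf 1)\setminus X(b)$, modulo the span of those indexed by $X(b)$. Written in a basis of their own span, they form a matrix with at most $wm$ rows and $wm$ columns.

For a child with corner $b'$, Gaussian elimination in this matrix tests whether $X(b')$ is independent and produces the matrix of the child. It costs $O(m^3)$.

By Lemma 3, all maximal feasible points are visited unless we stop earlier. Since $w-p\ge3$, the total time is
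$$\sum_m O\big((n/m+1)^{w-p}m^3\big)=O(n^{w-p}\log n).$$
There are constantly many partitions, so Lemma 2 and a binary search on $r$ give the bounds. For $p=2$, a dependency found at the least successful $r$ is a packing vector. ∎

## IV. The Lower Bound for Disjoint Chains

We now show that no further rule for discarding code-words can lower these exponents without a breakthrough for satisfiability.

### A. Branching Programs

A *branching program* on $y_1,\dots,y_N$ is a directed acyclic graph with a start node and two sinks, *acc* and *rej*. Every node $u$ other than a sink reads a variable $y_{j(u)}$ and has successors $u_0$ and $u_1$. An input $y\in\{0,1\}^N$ is accepted if the path it determines from the start ends at *acc*.

Exhaustive search decides whether a program with $\sigma$ nodes accepts some input in time $2^N\operatorname{poly}(\sigma,N)$. The hypothesis that $2^N$ cannot be replaced by $2^{(1-\varepsilon)N}$ is of the kind introduced in [16]. It follows from the same hypothesis for CNF formulas of unbounded width, which remains open [14].

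**Lemma 4.** *From a program with $\sigma$ nodes one can compute in polynomial time a $\sigma\times\sigma$ matrix $A(y)$ over $\mathbb F_q$, with entries affine in $y$, such that $y\in\{0,1\}^N$ is accepted if and only if $A(y)$ is singular.*

*Proof.* Take one unknown $v_u$ per node. For each node that is not a sink, take the equation
$$v_u=(1-y_{j(u)})v_{u_0}+y_{j(u)}v_{u_1}.$$
Together with $v_{rej}=0$, these say that $v_u=v_{acc}$ if the path from $u$ accepts, and $v_u=0$ otherwise. The last equation is $v_{start}=v_{acc}$. It leaves a nonzero solution exactly when $y$ is accepted. ∎

### B. A Code from a List of Matrices

Vardy [5] used Vandermonde matrices to express a subset sum as a linear dependency. We adapt this idea so that the sum is a matrix, and the subset consists of an initial segment of each chain.

Let $M_0$ and $M_{i,j}$, for $i\in[w]$ and $j\in[L]$, be $\sigma\times\sigma$ matrices over $\mathbb F_q$. For $a\in\{0,\dots,L\}^w$, put
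$$M(a)=M_0+\sum_{i}\sum_{j\le a_i}M_{i,j}.$$
Let $e=\sigma^2+\lceil\log_q(wL)\rceil$, $\beta=\sigma e$ and $G=w\beta$. Let $P$ consist of $w$ disjoint chains of size $GL$.

**Lemma 5.** *For $2\le t\le wL$, one can construct in time $L^2e^{O(1)}$ a code $C$ with the following properties.*

1. *If $\sum a_i=t$ and $M(a)$ is singular, then $X(Ga)$ is dependent.*
2. *If $d_P(C)\le Gt$, then $M(a)$ is singular for some $a$ with $\sum a_i=t$.*

*Proof.* Construct $\mathbb K=\mathbb F_{q^e}$, which takes time $e^{O(1)}$ [17]. Fix an $\mathbb F_q$-linear map $\pi$ from $\mathbb K$ onto the $\sigma\times\sigma$ matrices. Its fibres have at least $wL$ elements, so we may choose distinct $\alpha_x\in\mathbb K$ with $\pi(\alpha_x)=M_x$, for $x\in[w]\times[L]$.

For $z\in\mathbb K^\sigma$, let $\rho(z)$ be the sum over $c\in[\sigma]$ of the $c$-th column of $\pi(z_c)$. Then $\rho$ is $\mathbb F_q$-linear, and
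$$\rho(\alpha v)=\pi(\alpha)v\qquad(\alpha\in\mathbb K,\ v\in\mathbb F_q^\sigma).$$

For $x=(i,j)$, we read the positions $jG-\beta+1,\dots,jG$ of $K_i$ as a *block* $z_x\in\mathbb K^\sigma$. All other positions are required to be zero. Put $s_k=\sum_x\alpha_x^kz_x$, with $0^0=1$. The code is defined by
$$s_0=\dots=s_{t-2}=0,\qquad s_{t-1}\in\mathbb F_q^\sigma,\qquad M_0s_{t-1}+\rho(s_t)=0.$$
These are $t\beta$ linear conditions over $\mathbb F_q$, so there are at most $n$ checks in all.

Let $Z$ be a set of $t$ blocks. The Vandermonde matrix is invertible. Hence for each $v\in\mathbb F_q^\sigma$ exactly one word supported on $Z$ has $s_0=\dots=s_{t-2}=0$ and $s_{t-1}=v$, and this word is nonzero exactly when $v$ is. The polynomial $\prod_{x\in Z}(Y-\alpha_x)$ vanishes at each $\alpha_x$ with $x\in Z$, so the word has $s_t=(\sum_{x\in Z}\alpha_x)v$. The last condition thus reads
$$\Big(M_0+\sum_{x\in Z}M_x\Big)v=0.$$
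Therefore $Z$ supports a nonzero code-word if and only if this matrix is singular. This proves 1.

For 2, take a nonzero code-word of weight at most $Gt$. Let $a_i$ be the index of its highest nonzero block on $K_i$, or $0$ if there is none. That chain contributes at least $Ga_i-\beta+1$ to the weight. Hence $Gt\ge G\sum a_i-G+w$, and so $\sum a_i\le t$. The conditions $s_0=\dots=s_{t-2}=0$ force at least $t$ nonzero blocks, so $\sum a_i=t$. Now apply the previous paragraph to $Z=\{(i,j):j\le a_i\}$. ∎

**Theorem 2.** *Fix $w$ and $0<\varepsilon\le1$. Suppose that, for codes on $w$ disjoint chains of equal size, one of the following holds:*

- *$w\ge5$, and the packing radius or a packing vector can be found in time $O(n^{w-2-\varepsilon})$;*
- *$w\ge4$, and the minimum distance can be found in time $O(n^{w-1-\varepsilon})$.*

*Then satisfiability of branching programs with $N$ variables and $\sigma$ nodes can be decided in time $2^{(1-\varepsilon/w)N}\operatorname{poly}(\sigma,N)$.*

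*Proof.* Let $p=2$ in the first case and $p=1$ in the second, and put $k=w-p\ge3$. Split the variables into $k$ groups of size at most $\lceil N/k\rceil$.

For $i\le k$, let $y^i(0)=0,y^i(1),\dots$ run cyclically through the Boolean vectors supported on group $i$. For $i>k$, let every $y^i(j)$ be $0$. Apply Lemma 5 with
$$L=k2^{\lceil N/k\rceil},\quad t=pL,\quad M_0=A(0),\quad M_{i,j}=A(y^i(j))-A(y^i(j-1)).$$
Since $A$ is affine, $M(a)=A\big(\sum_iy^i(a_i)\big)$, and the argument is always Boolean.

If the program accepts nothing, then $d_P(C)>pGL$ by Lemmas 4 and 5. For $p=2$, Lemma 1 then gives $R_P(C)\ge GL$.

If it accepts some input, write that input as $\sum_{i\le k}y^i(a_i)$ with $a_i<L/k$. Put $a_{k+1}=L-\sum_{i\le k}a_i$ and, if $p=2$, put $a_{k+2}=L$. Then $X(Ga)$ is dependent and is a union of $p$ ideals of size $GL$. Hence $d_P(C)\le GL$ if $p=1$, and $R_P(C)<GL$ if $p=2$.

The length is $n=2^{N/k}\operatorname{poly}(\sigma,N)$, and the construction takes time $2^{2N/k}\operatorname{poly}(\sigma,N)$. As $k-\varepsilon\ge2$, an algorithm of time $O(n^{k-\varepsilon})$ gives the stated bound. A packing vector is enough, because its radius is found by trying at most $2^w$ partitions. ∎

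**Example 2.** A digital net in fixed dimension $w\ge4$ is given by $w$ matrices of size $m\times m$. Their rows are the check columns of a code on $w$ disjoint chains, and the quality parameter of the net is $m+1-d_P(C)$ [11]. Theorem 1 computes it in time $O(m^{w-1}\log^2m)$.

The lower bound also applies to nets. In the proof above, with $p=1$, extend each chain to size $m=n$ by zero columns. A word using a new position has weight above $GL$, so the answer is unchanged.

## V. The General Case

We now want a bound for each individual poset. For this we measure circuits, which may depend on the poset in any way.

**Definition 3.** Let $\iota(P)$ be the number of ideals of $P$. Let $\operatorname{Dist}(P)$ be the least size of a Boolean circuit of fan-in two that, given $C$ and $r\le n$, decides whether $d_P(C)\le r$. Define $\operatorname{Rad}(P)$ in the same way for the question whether $R_P(C)<r$.

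We count input gates, so both sizes are at least $n+1$. Testing all ideals, or all unions of two ideals, and using $\iota(P)\ge n+1$, we get
$$\operatorname{Dist}(P),\ \operatorname{Rad}(P)\le\iota(P)^{O(1)}.\tag{1}$$

Our aim is to place a Hamming instance of length proportional to $\log\iota(P)$ inside $P$. The blocks of Lemma 5 are too long for this. We will use algebraic curves to reduce them to two coordinates each.

### A. Product Systems

**Definition 4.** A **product system** of size $\nu$ is a list of at most $2\nu+1$ affine equations in $y\in\mathbb F_q^{2\nu}$, of which $0$ is not a solution. It is **solvable** if some solution has $y_jy_{\nu+j}=0$ for all $j\le\nu$.

**Lemma 6.** *There is a constant $c_1\ge1$ with the following property. For $\nu\ge c_1m$, a circuit of size $\nu^{O(1)}$ turns a code $C$ of length $m$ and an integer $r\le m$ into a product system of size $\nu$ that is solvable if and only if $d_{H_m}(C)\le r$.*

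*Proof.* Write each coordinate as $x_j=\sum_{a\in\mathbb F_q^*}a\,b_{j,a}$ with Boolean $b_{j,a}$. A circuit of $O(m)$ NAND gates checks that at most one $b_{j,a}$ equals $1$ for each $j$, and that the total number of ones lies between $1$ and $r$.

For each wire $b$ require $b(1-b)=0$. For each gate $b=\operatorname{NAND}(b',b'')$ require
$$(b+b'-1)b''=0,\qquad(1-b)(1-b'')=0.$$
Give each factor its own unknown, and relate these unknowns by the corresponding affine equations. The factors $b$ and $1-b$ exclude the zero solution.

Add the parity checks on $x$ and the equation that the output is $1$. Finally, pad with zero unknowns and remove redundant equations. ∎

### B. A Code from a Family of Ideals

Besides the Riemann–Roch theorem, we use three facts about function fields of genus $g$ over $\mathbb F_q$.

- There is $c_q>0$ such that for every $g$ some such field has at least $c_qg$ rational places [18].
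- There are at most $(1+\sqrt q)^{2g}$ divisor classes of each degree [19, Chapter 5].
- The number of places of degree $e$ differs from $q^e/e$ by less than $(2+7g)q^{e/2}/e$ [19, Corollary 5.2.10]. In particular it is at least $q^e/(2e)$ when $e\ge4g+5$.

As usual, $\mathcal L(D)=\{f:\operatorname{div}f+D\ge0\}\cup\{0\}$.

The next lemma draws on several earlier ideas. Cosets with many light words were used in [6], and many light words were obtained from curves in [20]. Low weight is used to enforce products in [7] and [21], and multiplication codes give a gap reduction of linear size in [9]. Simulating many products by one product in a larger field is the method of [22]. What we add is that the light words can be placed on an arbitrary family of ideals of equal size.

**Lemma 7.** *There is a positive integer $\kappa$ with the following property. Let $P$ have width $w$, and let $\mathcal I$ be a family of at least $2^{\kappa(w+\nu)}$ ideals, all of size $d$. Then a circuit of size $n^{O(1)}$ turns each product system of size $\nu$ into $O(n^2)$ codes such that:*

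1. *if the system is solvable, one of the codes has a nonzero word supported in a member of $\mathcal I$;*
2. *otherwise, all the codes have minimum distance greater than $d+w+\nu$.*

*Proof.* Put $s=w+\nu$. Since $|\mathcal I|\le2^n$, we have $s\le n$. Take a function field of genus $g=O(s)$ with distinct rational places $\mathfrak p_1,\dots,\mathfrak p_w$, $\mathfrak z_1,\dots,\mathfrak z_{2\nu}$, $\mathfrak o$ and $\mathfrak o'$. Set
$$k=2g+2\nu,\qquad E=k\mathfrak o',\qquad m=k+2s+1,\qquad e=2k+1.$$
We write $f\equiv f'$ if $f-f'$ vanishes to order at least $m$ at $\mathfrak o$.

By Riemann–Roch, evaluation at the $\mathfrak z_j$ maps $\mathcal L(E)$ onto $\mathbb F_q^{2\nu}$. We may therefore fix a linear map $u\mapsto u^*$ of $\mathcal L(E)$ to itself with $u^*(\mathfrak z_j)=u(\mathfrak z_{\nu+j})$ for $j\le\nu$.

*Functions for the ideals.* For $I\in\mathcal I$, let $A_I=\sum_i\lfloor|I\cap K_i|/2\rfloor\,\mathfrak p_i$. We shrink $\mathcal I$ three times by the pigeonhole principle.

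First, we fix the parities of the numbers $|I\cap K_i|$. The divisors $A_I$ are then distinct and have a common degree $t$, with $d\le2t+w$. Second, we fix the class of $A_I$, and choose functions with divisors $A'-A_I$, where $A'$ is one of the remaining $A_I$. Third, we fix the first $m$ coefficients of these functions at $\mathfrak o$.

The total loss is a factor of at most $2^w(1+\sqrt q)^{2g}q^m=2^{O(s)}$. If $\kappa$ is large enough, we can keep exactly $q^e$ ideals. In particular $t\ge1$. Dividing by one of the remaining functions, we obtain functions $f_I$ with
$$\operatorname{div}f_I=A_0-A_I,\qquad f_I\equiv1,$$
where $A_0=\sum_i a_i^0\mathfrak p_i$ is one of the $A_I$.

*Their residues.* For $I\ne I'$, the nonzero function $f_I/f_{I'}-1$ has pole divisor of degree at most $n$. It thus vanishes at no more than $n/e$ places of degree $e$. At a random place of degree $e$, the residues of $f_I$ and $f_{I'}$ agree with probability at most $2n/q^e$.

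So at some place $\mathfrak r$ of degree $e$ there are at most $(2n+1)q^e$ ordered pairs with equal residues, counting the pairs $I=I'$. By Cauchy–Schwarz, the set $Y=\{f_I(\mathfrak r)\}\subseteq\mathbb F_{q^e}^*$ has at least $q^e/(2n+1)$ elements.

Choose a list $\Lambda$ of $(2n+1)eq$ independent random elements of $\mathbb F_{q^e}^*$. For fixed $z\ne0$, the probability that no $\lambda\in\Lambda$ has $\lambda z\in Y$ is at most $\exp(-eq)<q^{-e}$. Fix a list that succeeds for every $z\neq0$.

*The codes.* Let $\bar A=\sum_i\lfloor|K_i|/2\rfloor\mathfrak p_i$. For $\lambda\in\Lambda$, consider the tuples
$$f\in\mathcal L(\bar A-A_0),\quad F\in\mathcal L(\bar A-A_0+E),\quad u\in\mathcal L(E),\quad U\in\mathcal L(2E),\quad h\in\mathbb F_q$$
that satisfy the following linear conditions:

- (a) $f\equiv h$ and $F\equiv u^*$;
- (b) $f(\mathfrak r)=\lambda u(\mathfrak r)$ and $F(\mathfrak r)=\lambda U(\mathfrak r)$;
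- (c) $U(\mathfrak z_j)=0$ for $j\le\nu$;
- (d) the vector $(u(\mathfrak z_j))_{j\le2\nu}$ satisfies the equations of the system, with their constant terms multiplied by $h$.

Each tuple gives a word as follows. Let $\pi_i$ be a local parameter at $\mathfrak p_i$. Positions $2j-1$ and $2j$ of $K_i$ hold the coefficients of $\pi_i^{a_i^0-j}$ in $f$ and in $F$. A leftover top position holds $0$. These words form the code $C_\lambda$.

For $0\le A=\sum a_i\mathfrak p_i\le\bar A$, the word is supported in $X(2a)$ if and only if
$$f\in\mathcal L(A-A_0)\quad\text{and}\quad F\in\mathcal L(A-A_0+E).\tag{2}$$

All these spaces have dimension $O(n)$, and only (d) depends on the input. Linear algebra therefore gives a circuit of the required size.

*Proof of 1.* Choose $u\in\mathcal L(E)$ whose values at the $\mathfrak z_j$ solve the system, including the product conditions. Then $u\ne0$, and $u(\mathfrak r)\ne0$ because $e>k$. Choose $\lambda\in\Lambda$ and $I$ with $f_I(\mathfrak r)=\lambda u(\mathfrak r)$.

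The tuple $(f_I,\ f_Iu^*,\ u,\ uu^*,\ 1)$ satisfies (a)–(d). By (2), its word is supported in $I$. The word is nonzero because $f_I\notin\mathcal L(-A_0)=0$.

*Proof of 2.* Suppose that some $C_\lambda$ has a nonzero word of weight at most $d+s$. Take the least $a$ for which $X(2a)$ supports it. Then $2\sum a_i-w\le d+s\le2t+w+s$, so
$$\deg(A-A_0+E)\le w+s/2+k<m.$$
Consequently, an element of $\mathcal L(A-A_0+E)$ that is $\equiv0$ is zero.

If $h=0$, then (a) gives $f=0$. Next (b) gives $u=0$, and (a) gives $F=0$. This is impossible, so we may scale the tuple to make $h=1$.

Now $F-fu^*$ lies in $\mathcal L(A-A_0+E)$ and is $\equiv0$, so $F=fu^*$. By (b), the function $U-uu^*\in\mathcal L(2E)$ vanishes at $\mathfrak r$. Since $e>2k$, we get $U=uu^*$. Conditions (c) and (d) then show that the system is solvable. ∎

### C. The Number of Ideals

Lemma 7 does not apply when $\log\iota(P)$ is only a small multiple of $w$. In that case we use a largest anti-chain, and must control the weight of the elements below it.

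Let $A$ be an anti-chain of size $w$, let $J=\langle A\rangle$, and put $\theta=1-1/q$. Form a random set by independently taking each element of $A$ with probability $\xi$ and each element of $J\setminus A$ with probability $\theta$. Let $W_\xi$ be the size of the ideal it generates. This variable need not be concentrated, but a useful threshold always exists.

**Lemma 8.** *Let $0\le\xi_0<\xi_1\le1$, $\eta=(\xi_1-\xi_0)/2$ and $\gamma=\lceil21/\eta\rceil$. Let $B\ge1$ satisfy $\eta^2wB^{-\gamma}\ge1$. Then there are $\tau\ge0$ and $\mu$, with $\eta^2wB^{-\gamma}\le\mu\le w/B$, such that*
$$\Pr[W_{\xi_0}\le\tau]\ge2^{-\mu-1},\qquad\Pr[W_{\xi_1}\le\tau]\le2^{-B\mu}.$$

*Proof.* Reveal elements of $J\setminus A$ one at a time. At each step choose one whose strict upper bounds in $J\setminus A$ have all been revealed as not taken, and stop when there is none. Every element of $J\setminus A$ outside the generated ideal gets revealed. The revealed elements that are taken form an anti-chain, so there are at most $w$ of them.

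Thus $W_{\xi_1}\le|J|-21w$ requires at least $20w$ steps, of which at most $w$ find a taken element. Each step does so with probability $\theta\ge1/2$, independently of the past. By Hoeffding's inequality,
$$\Pr[W_{\xi_1}\le|J|-21w]\le\exp(-8w)<2^{-w}.$$

Put $\tau_j=|J|-j\eta w$ and $\mu_j=\eta^2wB^{j-\gamma}$. The inequality $\Pr[W_{\xi_1}\le\tau_j]\ge2^{-\mu_j}$ holds for $j=0$ and fails for $j=\gamma$. Choose $j<\gamma$ such that it holds for $j$ and fails for $j+1$. Set $\mu=\mu_j$ and $\tau=\tau_{j+1}$. This gives the range of $\mu$ and the second inequality.

Couple the two random sets so that the set for $\xi_0$ is obtained from the set for $\xi_1$ by deleting $Z\sim\operatorname{Bin}(w,2\eta)$ elements of $A$. These elements are maximal in $J$, so $W_{\xi_0}\le W_{\xi_1}-Z$. Hence
$$\Pr[W_{\xi_0}\le\tau]\ge2^{-\mu}-\Pr[Z<\eta w]\ge2^{-\mu}-\exp(-2\eta^2w)\ge2^{-\mu-1},$$
since $1\le\mu\le\eta^2w$. This probability is positive, so $\tau\ge0$. ∎

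We can now compare any poset with the anti-chains. The following statement needs no hypothesis.

**Theorem 3.** *There are constants $c,\gamma>0$, depending only on $q$, with the following property. Let $P$ be a nonempty poset and $N=\log\iota(P)$. Let $0<\delta\le1$ be such that $\operatorname{Dist}(H_m)\ge2^{\delta m}$ for all $1\le m\le N$. Then*
$$\operatorname{Dist}(P)\ge\iota(P)^{c\delta^\gamma}.$$

*Proof.* Let $\ell=2^{3\kappa}$, $\xi_0=\theta/2$ and $\xi_1=\theta(1/2+1/\ell)$, and take $\eta$ and $\gamma$ from Lemma 8.

Since $\operatorname{Dist}(P)\ge n+1\ge2$, we may assume, by taking $c$ small, that $N\ge2\log(n+1)$ and that $\delta^\gamma N$ exceeds any given constant. For the same reason, factors $n^{O(1)}$ can be absorbed into $\operatorname{Dist}(P)^{O(1)}$.

**If $N\ge4\kappa w$:** At least $2^N/(n+1)\ge2^{N/2}$ ideals have a common size. Lemma 7 applies to them with $\nu=\lfloor N/(4\kappa)\rfloor$. With $m=\lfloor\nu/c_1\rfloor$, Lemma 6 gives
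$$2^{\delta m}\le\operatorname{Dist}(H_m)\le\operatorname{Dist}(P)^{O(1)}.$$
Hence $\log\operatorname{Dist}(P)=\Omega(\delta N)$.

**If $N<4\kappa w$:** Apply Lemma 8 with $B=24c_1\ell(\log q)/\delta$. It gives $\tau$ and $\mu=\Omega(\delta^\gamma N)$, so $\mu$ is large. Put
$$\nu=\left\lfloor\frac{B\mu}{4\ell\log q}\right\rfloor,\qquad m=\lfloor\nu/c_1\rfloor.$$
Then $\delta m\ge3\mu$. Also $m\le\nu\le w\le N$, the last because $\iota(P)\ge2^w$.

Let $Q$ consist of $\nu$ pairs of disjoint chains, all of size $\ell$. There are $(\ell+1)^\nu\ge2^{3\kappa\nu}$ ideals with exactly $\ell$ elements in each pair, and $Q$ has width $2\nu$. Lemma 7 thus turns a product system of size $\nu$ into $O(\nu^2)$ codes on $Q$. If the system is solvable, some nonzero word in them has weight at most $\ell\nu=|Q|/2$. Otherwise every nonzero word has weight above $\ell\nu+3\nu\ge(1/2+1/\ell)|Q|$.

Define a random linear map $\Phi:\mathbb F_q^Q\to\mathbb F_q^P$ with independent coordinates:

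- on $A$, choose $y\in Q$ uniformly and take a uniform linear form in the coordinates $y'\succeq y$;
- on $J\setminus A$, take a uniform linear form in all coordinates;
- outside $J$, take $0$.

For fixed $v\ne0$, the weight $\omega_P(\Phi v)$ is distributed as $W_\xi$ with $\xi=\theta\,\omega_Q(v)/|Q|$. Note that $W_\xi$ increases stochastically with $\xi$.

A trial draws $\Phi$ and accepts if some nonzero word $v$ of one of the codes has $\omega_P(\Phi v)\le\tau$. For each code, we test this by checking whether $\Phi$ is injective on it, and then applying the minimum distance circuit to its image.

By Lemma 8, a trial accepts a solvable system with probability at least $2^{-\mu-1}$. It accepts any other system with probability at most
$$O(\nu^2)\,q^{2\ell\nu}\,2^{-B\mu}\le O\big((B\mu)^2\big)\,2^{-B\mu/2}.$$
Since $B\ge24$ and $\mu$ is large, $\lceil2^{2\mu}\rceil$ trials decide solvability with error at most $1/3$.

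As in [23], a majority of $\nu^{O(1)}$ repetitions makes the error smaller than the reciprocal of the number of systems. We can then fix the maps $\Phi$ so that all answers are correct. With Lemma 6, we obtain
$$2^{3\mu}\le\operatorname{Dist}(H_m)\le2^{2\mu}\operatorname{Dist}(P)^{O(1)}.$$
Hence $\log\operatorname{Dist}(P)=\Omega(\mu)=\Omega(\delta^\gamma N)$. ∎

By the **Hamming hypothesis** we mean that $\operatorname{Dist}(H_m)\ge2^{\delta m}$ for some $\delta>0$ and all $m$. It concerns dense parity-check matrices, and we know of no subexponential algorithm or circuit for that problem. It is exactly the assumption needed for the following classification.

**Corollary 1.** *The Hamming hypothesis holds if and only if $\operatorname{Dist}(P)=\iota(P)^{\Theta(1)}$ for all posets $P$. In that case,*
$$\operatorname{Rad}(P)\le\operatorname{Dist}(P)^{O(1)}$$
*for every poset $P$.*

*Proof.* Combine Theorem 3 with (1). For the converse, note that $\iota(H_m)=2^m$. ∎

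For disjoint chains, of any number and any sizes, the same answer holds for the packing radius.

**Corollary 2.** *Under the Hamming hypothesis, $\operatorname{Rad}(P)=\iota(P)^{\Theta(1)}$ for every disjoint union of chains $P$.*

*Proof.* Let $N=\log\iota(P)$. As before, we may assume that $N$ is large and at least $6\log(n+1)$.

Suppose that $N<8\kappa w$. Write two copies of each word of a Hamming instance $C$ of length $\lfloor w/2\rfloor$ on the minimal elements of $P$. The resulting packing radius is one less than the Hamming minimum distance of $C$, and the bound follows.

Otherwise, number the chains by decreasing size. The even-numbered chains together have at least $(\iota(P)/(n+1))^{1/2}$ ideals, and at least $2^{N/4}$ of these have a common size $r$. Add to each of them one fixed ideal of size $r$ in the odd-numbered chains. Apply Lemma 7 to this family with $d=2r$ and $\nu=\lfloor N/(8\kappa)\rfloor$. By Lemma 1, the system is solvable exactly when one of the codes has packing radius below $r$. Lemma 6 and (1) finish the proof. ∎

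## VI. The Comb

One might expect the number of ideals to govern the packing radius on every poset. It does not, because two ideals can cover far more than one.

**Definition 5.** Let $k\ge1$ and $L=k+1$. The **comb** with $k$ teeth consists of a chain $s_1\prec\dots\prec s_{L^2}$, called the *spine*, and maximal elements $x_1,\dots,x_k$, called the *teeth*. The tooth $x_j$ lies above exactly $s_1,\dots,s_{jL}$, and we call $jL$ its *base*.

A comb has $O(k^2)$ elements and at least $2^k$ ideals.

**Theorem 4.** *On combs, the packing radius of a linear code can be computed in polynomial time, while computing the minimum distance is NP-hard.*

*Proof.* We begin with a single vector $v$. An ideal consists of the first $h$ elements of the spine and some teeth of base at most $h$. By Lemma 1, $R_P(v)<r$ exactly when there are $0\le h'\le h\le\min(r,L^2)$ such that:

- $\langle\operatorname{supp}v\rangle$ has at most $h$ elements on the spine;
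- $\operatorname{supp}v$ has at most $r-h$ teeth of base greater than $h'$;
- $\operatorname{supp}v$ has at most $2r-h-h'$ teeth in all.

This is checked by trying all pairs $(h,h')$.

Now let $C$ be a code and $P_r=\{x:|\langle x\rangle|\le r\}$. Every code-word of packing radius below $r$ lies in the subcode $C_r$ supported on $P_r$. If $\dim C_r\le1$, there is at most one vector to test, up to scalars.

We claim that $\dim C_r\ge2$ implies $R_P(C)<r$. This is clear if $P_r$ has no teeth. Otherwise, let $x_j$ be its last tooth. Some nonzero word of $C_r$ vanishes at $x_j$. Its support is covered by the spine elements of $P_r$ and by $\langle x_1,\dots,x_{j-1}\rangle$. The first of these ideals has size at most $r$, and the second has size $(j-1)(L+1)\le jL\le r$. The claim follows from Lemma 1, and trying every $r$ gives the packing radius.

For hardness, let $C$ be a code of length $m$ in the Hamming metric, and take $k=m^2$. Repeat each coordinate of a code-word on $m$ teeth, write the word once on $s_{kL+1},\dots,s_{kL+m}$, and put zeros elsewhere. A word of Hamming weight $u\ge1$ then has $P$-weight between $kL+mu+1$ and $kL+mu+m$.

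So $C$ has minimum distance at most $d$ if and only if the new code has minimum distance at most $kL+m(d+1)$. The first question is NP-hard over every fixed finite field [5], [7]. ∎

Under the Hamming hypothesis, disjoint chains and combs are thus at the two extremes allowed by Corollary 1. We do not know which invariant of a general poset determines $\operatorname{Rad}(P)$ between them.
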